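\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\n}{\mathbf n}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Transport Through Constrictions Near the Critical Time:\\ a Sharp $\log^2$ Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Stephanovitch and Georgiou showed that quadratic optimal transport through a toll with limited flow-rate has a solution when the horizon exceeds a critical time, and asked for a theory of distributed flow-rate bounds. We study the cost when the horizon exceeds the critical time by a small amount $\eps$, the flux is bounded at every point of a bounded Lipschitz domain, and the marginals have bounded densities. With $L=\log(1/\eps)$, a single toll costs $O(L)$. We prove that a positive $C^{1,1}$ flux bound forces a cost of at least $cL^2$, provided that some minimal cut is not contained in the supports of the marginals. If the domain, the bound and the cut are smooth, and the cut is unique and avoids the supports, there are just two possibilities. For a strictly stable cut the cost is $\frac{\chi}{2}L^2+\chi L\log L+O(L)$, where $\chi$ is a torsional rigidity of the cut. Otherwise it is at least $c\eps^{-1/2}$. Examples show that the exponent $1/2$ is attained and that $C^{1,1}$ cannot be weakened to $C^{1,\alpha}$ for any $\alpha<1$.
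\end{abstract}

\noindent\emph{Keywords:} Optimal mass transport, Flow-rate constraints, Minimal time, Minimal cuts, Torsional rigidity.

\section{Introduction}\label{sec:intro}

Optimal mass transport with quadratic cost can be read as a control problem, in which one density is steered to another with the least average kinetic energy \cite{BB}. Without constraints any time horizon will do. A medium that limits the flow-rate imposes a shortest horizon $t_*$, and finishing close to $t_*$ can be very expensive. The subject of this paper is the trade-off between time and energy in that regime.

Congestion has been modeled by path-dependent costs \cite{CJS}, by bounds on the density \cite{GK}, and by penalties on the flux across an interface \cite{GK,Mon}. A hard bound $r$ on the flow-rate at one point, a \emph{toll}, was introduced by Stephanovitch, Dong and Georgiou \cite{SDG}, and the same authors recast it as a multi-marginal problem in \cite{DSG}. Proposition~1 of \cite{DSG} gives a solution for every horizon $t_f>t_*=1/r$. It is noted there, without a rate, that the cost diverges at $t_f=t_*$ when a marginal stays away from the toll. That paper ends by asking for an extension to flux bounds distributed over space, as in a porous medium. Dong, Johansson and Karlsson have since treated networks of tolls \cite{DJK2}, as well as distributed density-dependent bounds under an assumption of feasibility \cite{DJK1}. For steady flows under a distributed bound, feasibility is decided by Strang's max-flow min-cut theorem \cite{Strang}, which also identifies $t_*$ in our setting. We know of no earlier result on the rate at which the cost diverges.

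We show that the behavior of a toll near $t_*$ does not carry over to regular distributed bounds. Let $t_f=t_*+\eps$ and $L=\log(1/\eps)$. One toll between compactly supported marginals costs $O(L)$. For a positive $C^{1,1}$ bound on a bounded Lipschitz domain and for bounded densities, the cost is at least $cL^2$ whenever a minimal cut passes outside the supports of the marginals (Proposition~\ref{prop:lower}). For a smooth medium whose minimal cut is unique, smooth, strictly stable and disjoint from the supports, we match the lower bound to two terms (Proposition~\ref{prop:sharp}). The cost is then
\[
\frac{\chi}{2}L^2+\chi L\log L+O(L).
\]
The constant $\chi$ depends on the marginals only through the position of the cut. If the cut is pictured as a soap film that spans the constriction, $\chi$ is the weighted volume that the film sweeps per unit of applied pressure. If strict stability fails, the cost is at least $c\eps^{-1/2}$.

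The idea behind the second logarithm is as follows. The minimal cut must run at full capacity nearly all the time. A parallel section at distance $u$ upstream has only $O(u^2)$ spare capacity, so by time $t$ the mass between the two is $O(tu^2+\eps)$. This thin layer has to carry a flux of order one, so its speed is at least of order $u/(tu^2+\eps)$. Integrating over both $t$ and $u$ gives $L^2$. We turn this picture into a lower bound by means of a dual test function, and into an upper bound by storing mass next to the cut as fast as the spare capacity allows.

Section~\ref{sec:main} formulates the problem and proves the bounds. Section~\ref{sec:cases} works out tolls, one-dimensional media, and apertures in a wall. Section~\ref{sec:conclusion} discusses what remains open.

\section{Transport under a distributed flow-rate bound}\label{sec:main}

Throughout, $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with Lipschitz boundary. We call $\partial\Omega$ the wall and write $N$ for its outer normal. The flow-rate bound $r$ is a positive Lipschitz function on $\overline\Omega$. The marginals $\mu\ne\nu$ are bounded probability densities on $\Omega$, and $S$ is the union of their supports. We write $g(F)=\int_Fg\,dx$. The letters $c,C$ denote positive constants that may depend on the data but not on $\eps$, and estimates that involve $\eps$ are meant for all sufficiently small $\eps>0$. We set
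\[
L=\log(1/\eps),\qquad \eta=\eps/L,\qquad \Lambda=\log(1/\eta)=L+\log L .
\]

\begin{problem}\label{prob}
Given $t_f>0$, minimize $\int_0^{t_f}\!\int\|v_t\|^2d\rho_t\,dt$ over weakly continuous curves $\rho_t$ of probability measures on $\overline\Omega$ and velocity fields $v_t$, subject to the flow-rate constraint
\[
v_t\rho_t=m_t(x)\,dx,\qquad \|m_t(x)\|\le r(x)\quad\text{a.e.},
\]
and to the continuity equation: for all $\Phi\in C^1([0,t_f]\times\overline\Omega)$,
\begin{equation}\label{eq:cont}
\int\Phi(t_f,\cdot)\,d\nu-\int\Phi(0,\cdot)\,d\mu=\iint\partial_t\Phi\,d\rho_t\,dt+\iint\nabla\Phi\cdot m_t\,dx\,dt .
\end{equation}
We denote the infimum by $J(t_f)\in[0,\infty]$.
\end{problem}

Since the mass can wait at its destination, $J$ is non-increasing. The capacity of the cut around a set $F\subset\Omega$ of finite perimeter is
\[
P(F)=\int_{\Omega\cap\partial^*F}r\,d\mathcal H^{n-1},
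\]
where $\partial^*F$ is the reduced boundary. Sets that differ by a null set are identified. We use the standard theory of $BV$ functions on Lipschitz domains \cite[Chapter~3]{AFP}, including the relative isoperimetric inequality
\begin{equation}\label{eq:iso}
P(F)\ge c\min\{|F|,|\Omega\setminus F|\}^{1-1/n}\qquad\text{if }0<|F|<|\Omega|.
\end{equation}
We also use the following approximation. If $s\in BV(\Omega)$ and $|s|\le s_0$, there are $s_k\in C^\infty(\overline\Omega)$ with
\begin{equation}\label{eq:approx}
|s_k|\le s_0,\qquad s_k\to s\ \text{ a.e.},\qquad \int_\Omega r\|\nabla s_k\|\,dx\to\int_\Omega r\,d|Ds|,
\end{equation}
and $s_k\to s$ in $C^1_{\rm loc}$ on any open set where $s$ is $C^1$. To obtain them, extend $s$ to $\R^n$ with no variation on the wall, truncate, and mollify.

The \emph{critical time} is
\[
t_*=\max_{0<|F|<|\Omega|}\frac{(\mu-\nu)(F)}{P(F)}\in(0,\infty).
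\]
By \eqref{eq:iso} the ratio is at most $C\min\{|F|,|\Omega\setminus F|\}^{1/n}$, so maximizing sequences do not degenerate and the maximum is attained by compactness in $BV$. We call a maximizer $E$ a \emph{bottleneck}, and $\Omega\cap\partial^*E$ a \emph{minimal cut}. With $A=P(E)$ and $b=(\mu-\nu)/t_*$, we have
\begin{equation}\label{eq:b}
b(F)\le P(F)\ \text{ for all }F,\qquad b(E)=A .
\end{equation}
In particular, $E$ minimizes $P$ among the sets that agree with it on $S$.

We first recall the max-flow min-cut theorem, with time as a parameter.

\begin{lemma}[Max-flow min-cut \cite{Strang}]\label{lem:strang}
Let $g\in L^\infty((0,T)\times\Omega)$. Suppose that, for a.e.\ $t$, $g_t(\Omega)=0$ and $g_t(F)\le P(F)$ for all $F$. Then there is a field $m$ with $\|m\|\le r$ and $\nabla\cdot m=g$, in the sense that $\iint g\Phi=-\iint m\cdot\nabla\Phi$ for all $\Phi\in C^1([0,T]\times\overline\Omega)$.
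\end{lemma}

\begin{proof}
Applying the hypothesis to the superlevel sets of $\Phi(t,\cdot)$ and using the coarea formula gives $\iint g\Phi\le\iint r\|\nabla\Phi\|$. Hence $\nabla\Phi\mapsto-\iint g\Phi$ is well defined and has norm at most one on a subspace of $L^1(r\,dx\,dt;\R^n)$. A Hahn--Banach extension is represented by the required $m$.
\end{proof}

The flows given by this lemma may have infinite cost, because the density can vanish where the flux does not. The next lemma spends the slack $\eps$ on spreading a thin background density $\omega$ over the domain.

\begin{lemma}[Use of the slack]\label{lem:slack}
Let $\bar\rho_t$, $t\in[0,t_*]$, be probability densities leading from $\mu$ to $\nu$, such that $g=-\partial_t\bar\rho$ satisfies the hypotheses of Lemma~\ref{lem:strang}. Let $\omega\ge1/K$ be a bounded probability density with $|(\omega-\mu)(F)|\le KP(F)$ and $|(\omega-\nu)(F)|\le KP(F)$ for all $F$. If $\theta=\eps/(4K)<1$, then
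\[
J(t_*+\eps)\le4K^2\int_\Omega r^2dx+\int_0^{t_*}\!\!\int_\Omega\frac{r^2}{\bar\rho_t+\theta\omega}\,dx\,dt .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:strang} provides $\bar m$ and $m^0$ with $\nabla\cdot\bar m=-\partial_t\bar\rho$, $\|\bar m\|\le r$, and $\nabla\cdot m^0=\mu-\omega$, $\|m^0\|\le Kr$. We concatenate three stages.

For $t\in[0,\eps/2]$ let $\vartheta(t)=\theta(2t/\eps)^2$, and use the density $(1-\vartheta)\mu+\vartheta\omega$ with the flux $\dot\vartheta m^0$. This is admissible because $\dot\vartheta\le1/K$. Since $\int_0^{\eps/2}\dot\vartheta^2/\vartheta\,dt=2/K$, its cost is at most $2K^2\int r^2$.

Next, for a time $t_*$, use the density $(1-\theta)\bar\rho+\theta\omega$ with the flux $(1-\theta)\bar m$. The cost is at most the double integral in the statement. The last stage is the first one run backwards, with $\nu$ in place of $\mu$.
\end{proof}

\begin{proposition}[Existence]\label{prop:exist}
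Problem~\ref{prob} is infeasible for $t_f<t_*$ and has a minimizer of finite cost for $t_f>t_*$. Moreover, $J(t_*+\eps)\le C/\eps$.
\end{proposition}

\begin{proof}
Testing \eqref{eq:cont} with the approximations \eqref{eq:approx} of $\one_E$ gives $(\mu-\nu)(E)\le t_fA$, that is, $t_f\ge t_*$. For the upper bound, apply Lemma~\ref{lem:slack} with $\bar\rho_t=\mu-tb$ and $\omega=1/|\Omega|$. Its hypotheses hold by \eqref{eq:b} and \eqref{eq:iso}.

Along a minimizing sequence the fluxes are bounded in $L^\infty$, so the curves $\rho_t$ are equicontinuous in the weak topology. A subsequence converges, the constraints pass to the limit, and the cost is lower semicontinuous \cite[Proposition~5.18]{San}.
\end{proof}

We now turn to lower bounds. They come from comparing a minimal cut with a family of nearby cuts. A \emph{sweep} of a bottleneck $E$ is a function $s\in BV(\Omega)$ with values in an interval $[-s_0,s_0]$ such that
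\begin{itemize}
\item $E=\{s<0\}$, and $U=\{x\in\Omega:|s(x)|<s_0\}$ is open and disjoint from $S$;
\item on $U$ the function $s$ is $C^1$, and $\|\nabla s\|\ge c_0$ for some $c_0>0$.
\end{itemize}
A sweep is allowed to jump, so it may move only a part of the cut. For $|u|<s_0$ let
\[
I(u)=P(\{s<u\}),\qquad W(u)=\int_{\{s=u\}}\frac{r}{\|\nabla s\|}\,d\mathcal H^{n-1}.
\]
By \eqref{eq:b}, the spare capacity $I(u)-A$ is nonnegative. By the coarea formula, $\int_U\varphi(s)\,r\,dx=\int\varphi W\,du$ for $\varphi\geq0$.

The next lemma adapts the Hamilton--Jacobi duality of \cite{BB} to the flow-rate constraint.

\begin{lemma}[Duality]\label{lem:dual}
Let $s$ be a sweep and $t_f=t_*+\eps$. Let $\phi\in C^1([0,t_f]\times[-s_0,s_0])$ satisfy $\partial_t\phi\le0\le\partial_u\phi$ and $\phi(t,\pm s_0)=\pm M$ for a constant $M$. Then
\begin{equation}\label{eq:dual}
J(t_f)\ge-2MA\eps-\iint(I-A)\,\partial_u\phi\,du\,dt+\iint W\min\big\{c_0\partial_u\phi,\,2\sqrt{-\partial_t\phi}\big\}\,du\,dt .
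\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi$ be $C^1$ with $\partial_t\Phi=-a^2$, $a\ge0$. For an admissible flow, integrate $\|v\|^2\ge2a\|v\|-a^2$ against $\rho_t\,dt$ and use \eqref{eq:cont}. The cost is at least
\[
\int\Phi(t_f,\cdot)\,d\nu-\int\Phi(0,\cdot)\,d\mu-\iint(\|\nabla\Phi\|-2a)\|m\| .
\]
Since $\|m\|\le r$, it follows that
\begin{equation}\label{eq:weak}
J(t_f)\ge\int\Phi(t_f,\cdot)\,d\nu-\int\Phi(0,\cdot)\,d\mu-\iint r\|\nabla\Phi\|+\iint r\min\{\|\nabla\Phi\|,2a\}.
\end{equation}
Take $\Phi(t,x)=\phi(t,s_k(x))$ with $s_k$ from \eqref{eq:approx}, and let $k\to\infty$. Because $U$ avoids $S$, the first two terms together tend to $2M(\mu-\nu)(E)=2MAt_*$.

The functions $I_k(u)=P(\{s_k<u\})$ satisfy $\liminf I_k\ge I$ a.e.\ by lower semicontinuity, and $\int I_k\to\int I$ by the coarea formula. Hence $I_k\to I$ in $L^1(-s_0,s_0)$, and
\[
\iint r\|\nabla\Phi\|=\iint I_k\,\partial_u\phi\ \longrightarrow\ 2MAt_f+\iint(I-A)\,\partial_u\phi .
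\]
In the last term of \eqref{eq:weak}, restrict the integral to $U$ and apply Fatou's lemma and $\|\nabla s\|\ge c_0$.
\end{proof}

We will use two elementary integrals. For fixed $u_1,\alpha>0$, and uniformly for $T$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:ints}
\begin{aligned}
\int_0^T\!\!\int_{-u_1}^{u_1}\frac{|u|\,du\,dt}{tu^2+\alpha\eta}&=\int_0^{Tu_1^2/(\alpha\eta)}\frac{\log(1+y)}{y}\,dy=\frac{\Lambda^2}{2}+O(L),\\
\int_0^T\!\!\int_{-u_1}^{u_1}\frac{u^2\,du\,dt}{tu^2+\alpha\eta}&=\int_{-u_1}^{u_1}\log\Big(1+\frac{Tu^2}{\alpha\eta}\Big)du=O(L).
\end{aligned}
\end{equation}

\begin{lemma}[Cost of a small spare capacity]\label{lem:lower}
Let $s$ be a sweep with $W(u)\ge W_0-C|u|$, where $W_0>0$.
\begin{itemize}
\item[(a)] If $I(u)\le A+\frac12Q_0u^2+C|u|^3$ with $Q_0\ge0$, then $J(t_*+\eps)\ge(W_0-\frac12Q_0)\Lambda^2-CL$.
\item[(b)] If $I(u)\le A+C|u|^q$ with $q>2$, then $J(t_*+\eps)\ge c\,\eps^{-1+2/q}$. If $I\equiv A$, then $J(t_*+\eps)\ge c/\eps$.
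\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u_1=\min\{s_0/2,\sqrt{c_0/2}\}$. Choose a smooth even $\zeta$, non-increasing in $|u|$, with $\zeta=1$ on $[-u_1,u_1]$ and $\zeta(\pm s_0)=0$. Put $\tau=t$ for $u\le0$ and $\tau=t_f-t$ for $u>0$, and define
\[
\phi(t,u)=\sgn(u)\Big(\frac1\eta-\frac{\zeta(u)}{\tau u^2+\eta}\Big),\qquad w(t,u)=\frac{|u|}{\tau u^2+\eta}.
\]
The function $\phi$ and its first derivatives vanish at $u=0$, so $\phi$ is $C^1$. It meets the conditions of Lemma~\ref{lem:dual} with $M=1/\eta$, and the first term of \eqref{eq:dual} equals $-2AL$.

On each of the two intervals where $|u|>u_1$ we have $\int\partial_u\phi\,du=1/(\tau u_1^2+\eta)$. As $I$ is bounded, these intervals contribute $O(L)$ to the second term. Their contribution to the third is nonnegative.

For $|u|\le u_1$,
\[
-\partial_t\phi=w^2,\qquad \partial_u\phi=2w\,\frac{\tau}{\tau u^2+\eta}.
\]
Thus $u^2\partial_u\phi\le2w$, and so $(I-A)\partial_u\phi\le(Q_0+C|u|)w$. If $\tau\ge2\eta/c_0$, then $\tau u^2+\eta\le c_0\tau$ and the minimum in \eqref{eq:dual} equals $2w$. The integral of $w$ over $\{\tau<2\eta/c_0\}$ is $O(1)$, since $w\le u_1/\eta$. Altogether,
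\[
J(t_*+\eps)\ge\iint_{|u|\le u_1}(2W_0-Q_0-C|u|)\,w\,du\,dt-CL,
\]
and \eqref{eq:ints} gives the claim.

(b) Let $\ell=\eps^{1/q}$, or let $\ell$ be a small constant if $I\equiv A$. In both cases $I-A\le C\eps$ and $W\ge W_0/2$ on $[-\ell,\ell]$. Fix a smooth non-decreasing $\Theta$ with $\Theta(y)=\sgn(y)$ for $|y|\ge1$ and $\Theta'(0)>0$. For a constant $\delta>0$ take
\[
\phi(t,u)=M\,\Theta\Big(\frac{2u}{\ell}-\frac{t}{t_f}\Big),\qquad M=\Big(\frac{\delta\ell}{\eps}\Big)^2 .
\]
Since $\partial_u\phi$ vanishes for $|u|\ge\ell$, the first two terms of \eqref{eq:dual} add up to at least $-CM\eps$. On a set of measure at least $c\ell$ we have $\partial_u\phi\ge cM/\ell$ and $-\partial_t\phi\ge cM$. For $\eps\le\delta$, the minimum in \eqref{eq:dual} is at least $c\delta\ell/\eps$ on that set. Hence
\[
J(t_*+\eps)\ge(c\delta-C\delta^2)\,\ell^2/\eps ,
\]
with $c,C$ independent of $\delta$. Now fix $\delta$ small.
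\end{proof}

Our first main result assumes neither uniqueness nor regularity of the minimal cut.

\begin{proposition}[Lower bound]\label{prop:lower}
Suppose that $r\in C^{1,1}$ and that some minimal cut has a point outside $S$. Then
\[
J(t_*+\eps)\ge c\log^2(1/\eps).
\]
In particular, $J(t_*)=\infty$.
\end{proposition}

\begin{proof}
Let $B$ be a small ball of radius $\varrho$ with closure in $\Omega\setminus S$, and let ${\rm Per}$ denote the unweighted perimeter. Comparing $E$ with $E\setminus B$ gives ${\rm Per}(E;B)\le C\varrho^{n-1}$. Since $r$ varies by $O(\varrho)$ on $B$, minimality then gives
\[
{\rm Per}(E;B)\le{\rm Per}(F;B)+C\varrho^n\qquad\text{whenever }F\triangle E\Subset B .
\]
By the regularity theorem of De Giorgi and Tamanini \cite{Tam}, a set with this property is the subgraph of a $C^1$ function near each point of its reduced boundary. So, after a rotation, $E=\{x_n<\gamma(x')\}$ in some box contained in $\Omega\setminus S$, with $\gamma\in C^1$. For $n=1$ this is immediate.

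Choose a smooth $f(x')\ge0$, not identically zero, with small support. For small $s_0$, define
\begin{equation}\label{eq:graph}
s=\frac{x_n-\gamma(x')}{f(x')}\quad\text{on }U=\{|x_n-\gamma(x')|<s_0f(x')\}.
\end{equation}
Off $U$, let $s=-s_0$ on $E$ and $s=s_0$ elsewhere. The set $\{s<u\}$ is obtained from $E$ by replacing $\gamma$ with $\gamma+uf$. Therefore
\[
I(u)={\rm const}+\int r(x',\gamma+uf)\sqrt{1+\|\nabla\gamma+u\nabla f\|^2}\,dx',\qquad W(u)=\int r(x',\gamma+uf)f\,dx',
\]
with integrals over the support of $f$. As $I$ is bounded, $s\in BV(\Omega)$. Also $\|\nabla s\|\ge1/\max f$ on $U$, so $s$ is a sweep.

The function $W$ is Lipschitz, with $W_0=W(0)>0$. The function $I$ is $C^{1,1}$ with a minimum at $0$, so $I(u)\le A+\frac12Q_0u^2$ for some $Q_0$. Replacing $s$ by $s/\lambda$ replaces $(W_0,Q_0)$ by $(\lambda W_0,\lambda^2Q_0)$. For small $\lambda>0$, the coefficient in Lemma~\ref{lem:lower}(a) is positive.
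\end{proof}

\begin{remark}[Supports]
Some condition on the supports is necessary. If $\mu$ and $\nu$ are bounded below on $\Omega$, then $\rho_t=\mu-tb$, with the flux from Lemma~\ref{lem:strang}, has finite cost at $t_f=t_*$.
\end{remark}

We next construct flows that match the lower bound. Suppose that a sweep $s$ is continuous on $\overline\Omega$ and agrees on $\overline U$ with a smooth function. On $\overline U$ let
\[
X=r\frac{\nabla s}{\|\nabla s\|},\qquad H=\sgn(s)\,\nabla\cdot X ,
\]
and extend $X$ to a Lipschitz field on $\overline\Omega$ with $\|X\|\le r$. We call such a sweep \emph{calibrated} if $H\ge0$ a.e.\ in $U$, and if $s\ne0$ and $\sgn(s)X\cdot N\le0$ at $\mathcal H^{n-1}$-a.e.\ point of $\partial\Omega\cap\overline U$.

The next lemma shows that mass can be stored upstream of the cut, and released downstream, at the rate $H$ without lowering the throughput. Its proof uses a calibration near the cut and a density estimate away from it. Both devices are familiar from the local minimality of stable surfaces; compare \cite{GB,MR}.

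\begin{lemma}[Stability of the bottleneck]\label{lem:stable}
Suppose that $E$ is the only bottleneck and has a calibrated sweep. There is $\delta_0>0$ such that every $g$ with
\[
\|g-b\|_\infty\le\delta_0,\qquad g(\Omega)=0,\qquad g(E)=A,\qquad \sgn(s)\,g\le H\ \text{ a.e.\ in }U
\]
satisfies $g(F)\le P(F)$ for all $F$.
\end{lemma}

\begin{proof}
Otherwise there are $g_k\to b$ in $L^\infty$ that satisfy the last three conditions, and minimizers $F_k$ of $P(F)-g_k(F)$ with $P(F_k)<g_k(F_k)$. Since $g_k(F_k)\le C\min\{|F_k|,|\Omega\setminus F_k|\}$, inequality \eqref{eq:iso} keeps $|F_k|$ away from $0$ and $|\Omega|$. Any $L^1$ limit $F$ of a subsequence has $P(F)\le b(F)$ and is therefore a bottleneck. By compactness and uniqueness, $|F_k\triangle E|\to0$.

We claim that $F_k\triangle E\subset\{|s|\le s_0/2\}$ for large $k$. For $0<u<s_0$ let $V(u)=|F_k\cap\{s>u\}|\le|F_k\setminus E|$. Slicing along $\{s=u\}$ gives, for a.e.\ $u$,
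\[
P(F_k\cap\{s<u\})+P(F_k\cap\{s>u\})\le P(F_k)+C|V'(u)|.
\]
Minimality gives $P(F_k)\le P(F_k\cap\{s<u\})+CV(u)$. With \eqref{eq:iso}, we obtain $cV^{1-1/n}\le CV+C|V'|$ wherever $V>0$. For large $k$ the term $CV$ is absorbed on the left, so $(V^{1/n})'\le-c$ as long as $V>0$. Hence $V(s_0/2)=0$ for large $k$. The same argument, applied to $\Omega\setminus F_k$, $-g_k$ and $-s$, proves the claim.

The function $z=\one_{F_k}-\one_E$ thus vanishes outside $\{|s|\le s_0/2\}$, and $\sgn(s)z=|z|$. By the Gauss--Green formula,
\[
g_k(F_k)-A=\int zg_k\le\int z\,\nabla\cdot X=-\int_\Omega X\cdot dDz+\int_{\partial\Omega}z\,X\cdot N\,d\mathcal H^{n-1}.
\]
The wall term is nonpositive. The flux of $X$ through $\Omega\cap\partial^*F_k$ is at most $P(F_k)$, and its flux through $\Omega\cap\partial^*E$ is exactly $A$. So the right side is at most $P(F_k)-A$, which contradicts $P(F_k)<g_k(F_k)$.
\end{proof}

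\begin{lemma}[Construction]\label{lem:upper}
Suppose that $E$ is the only bottleneck and has a calibrated sweep. For every bounded measurable $\psi\ge0$ with $\int_{-s_0}^{s_0}\psi\le1$,
\begin{equation}\label{eq:upper}
J(t_*+\eps)\le CL+\int_0^{t_*}\!\!\int_U\frac{r^2}{tH+c\,\eps\,\psi(s)}\,dx\,dt ,
\end{equation}
where the constants and the range of $\eps$ do not depend on $\psi$. If moreover $H\ge r|s|(1-C|s|)$ and $W(u)\le W_0+C|u|$, then
\begin{equation}\label{eq:upper2}
J(t_*+\eps)\le\tfrac12W_0\Lambda^2+CL .
\end{equation}
\end{lemma}

\begin{proof}
We specify $\bar\rho$ and $\omega$ in Lemma~\ref{lem:slack}. Fix a small $\delta>0$. Let $h=\min\{H,\delta\}$ on $U$ and $h=\delta$ elsewhere. Let $\tau=t$ on $E$ and $\tau=t_*-t$ on $E^c=\Omega\setminus E$. Define
\[
\beta_t=\min\{\tau h,\ (t_*-\tau)\delta\},\qquad
\bar\rho_t=\mu-tb+\beta_t-\beta_t(E)\frac{\mu\one_E}{\mu(E)}-\beta_t(E^c)\frac{\nu\one_{E^c}}{\nu(E^c)} .
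\]
The denominators are positive because $(\mu-\nu)(E)>0$. We have $\beta_0=\beta_{t_*}=0$ and
\[
\mu-tb=\Big(1-\frac t{t_*}\Big)\mu+\frac t{t_*}\nu,\qquad \beta_t(E)\le(t_*-t)\delta|\Omega|,\qquad\beta_t(E^c)\le t\delta|\Omega| .
\]
So for small $\delta$ the $\bar\rho_t$ are probability densities leading from $\mu$ to $\nu$, and $\bar\rho_t\ge\beta_t$.

Let $g_t=-\partial_t\bar\rho_t$. Then $\|g_t-b\|_\infty\le C\delta$, $g_t(\Omega)=0$ and $g_t(E)=b(E)=A$. On $U$, where $\mu=\nu=0$, the function $\sgn(s)g_t$ equals $h$ or $-\delta$, and so is at most $H$. By Lemma~\ref{lem:stable}, $\bar\rho$ meets the hypothesis of Lemma~\ref{lem:slack} when $\delta$ is small.

Next let $\omega=(1+\psi(s)\one_U)/Z$, where $Z$ normalizes the mass. Let $\Psi$ be a primitive of $\psi$ with values in $[0,1]$. Since $X\cdot\nabla s\ge c$ on $U$, the Gauss--Green formula and the trace inequality give
\[
\int_{F\cap U}\psi(s)\,dx\le C\int_FX\cdot\nabla\big(\Psi(s)\big)\,dx\le C\big(|F|+P(F)\big),
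\]
uniformly in $\psi$. Taking $F=\Omega$ shows that $|\Omega|\le Z\le C$. If $|F|\le|\Omega|/2$, then \eqref{eq:iso} shows that $\omega(F)$, $\mu(F)$ and $\nu(F)$ are all at most $CP(F)$. For larger $F$ we pass to the complement. Thus $\omega$ meets the hypotheses of Lemma~\ref{lem:slack} with $K$ independent of $\psi$, and
\[
J(t_*+\eps)\le C+\int_0^{t_*}\!\!\int_\Omega\frac{r^2}{\beta_t+c\eps(1+\psi(s)\one_U)}\,dx\,dt .
\]
At each point $\beta_t$ equals $\tau\delta$, or $(t_*-\tau)\delta$, or (on $U$ only) $\tau H$. The first two cases contribute $O(L)$. The third gives \eqref{eq:upper}, after reversing time on $E^c$.

For \eqref{eq:upper2}, decrease $s_0$ so that $1-C|s|\ge\frac12$ on $U$. Then \eqref{eq:upper} yields
\[
J(t_*+\eps)\le CL+\int_0^{t_*}\!\!\int_{-s_0}^{s_0}\frac{W_0+C|u|}{t|u|+c\eps\psi(u)}\,du\,dt .
\]
Take $\psi(u)=1/(2L\max\{|u|,\sqrt\eta\})$, whose integral tends to $\frac12$. The range $|u|<\sqrt\eta$ contributes $O(1)$. Elsewhere the integrand equals $(W_0+C|u|)|u|/(tu^2+c\eta/2)$, and \eqref{eq:ints} completes the proof.
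\end{proof}

It remains to find a sweep for which the two bounds agree. We do so under the following hypothesis.
\begin{itemize}
\item[(S)] The wall and $r$ are smooth, and there is only one bottleneck $E$. The closure $\Sigma$ of its cut is a smooth compact hypersurface, disjoint from $S$ and transversal to the wall, with possibly empty boundary $\partial\Sigma=\Sigma\cap\partial\Omega$.
\end{itemize}
Let $\n$ be the normal of $\Sigma$ that points out of $E$, and let ${\rm II}$ be its second fundamental form. We recall the variation formulas for weighted area; see, e.g., \cite{CR}. Since $\Sigma$ is stationary for $P$, its weighted mean curvature ${\rm div}_\Sigma\n+\partial_\n\log r$ vanishes, and it meets the wall orthogonally. When $\Sigma$ moves with normal speed $f$, the weighted mean curvature changes at the rate
\[
\mathcal Lf=-\frac1r{\rm div}_\Sigma(r\nabla_\Sigma f)+Gf,\qquad G=D^2(\log r)(\n,\n)-\|{\rm II}\|^2 .
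\]
On $\partial\Sigma$ let $\kappa=-\n\cdot D_\n N$, which is positive where the wall forms a waist. The second variation of $P$ is
\[
Q(f)=\int_\Sigma\big(\|\nabla_\Sigma f\|^2+Gf^2\big)\,r\,d\mathcal H^{n-1}+\int_{\partial\Sigma}\kappa f^2r\,d\mathcal H^{n-2},\qquad f\in H^1(\Sigma).
\]
The cut is \emph{strictly stable} if $Q$ is positive definite. In that case we define its \emph{torsional rigidity} by
\begin{equation}\label{eq:chi}
\chi=\int_\Sigma rf\,d\mathcal H^{n-1},\qquad\text{where}\quad\mathcal Lf=1\ \text{ on }\Sigma,\quad\partial_Nf+\kappa f=0\ \text{ on }\partial\Sigma .
\end{equation}
For $n=1$ the cut is a finite set, and only the term $G=(\log r)''$ is present.

\begin{proposition}[Sharp asymptotics]\label{prop:sharp}
Assume {\rm(S)}.
\begin{itemize}
\item[(a)] If the cut is strictly stable, then $\chi>0$ and
\[
J(t_*+\eps)=\frac\chi2L^2+\chi L\log L+O(L).
\]
\item[(b)] Otherwise, $J(t_*+\eps)\ge c\,\eps^{-1/2}$.
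\end{itemize}
\end{proposition}

\begin{proof}
In case (a), let $\Sigma'=\Sigma$ and let $f$ solve \eqref{eq:chi}. It is the unique minimizer of $Q(f)-2\int_\Sigma rf$. In case (b), there is a component $\Sigma'$ of $\Sigma$ on which the lowest eigenvalue $\lambda$ of $\mathcal L$, under the boundary condition in \eqref{eq:chi}, is nonpositive. Let $f$ be a corresponding eigenfunction. In both cases $f$ is smooth, and comparison with $|f|$ allows us to take $f\ge0$. By the strong maximum principle and Hopf's lemma, $f>0$ on $\Sigma'$ up to the boundary.

Choose a smooth function $s$ near $\Sigma'$ with $s=0$ and $\nabla s=\n/f$ on $\Sigma'$. We first make its level sets orthogonal to the wall. The function $N\cdot\nabla s$, defined on the wall, vanishes on $\partial\Sigma'$. There, its derivative in the direction $\n$ is
\[
D^2s(\n,N)+\nabla s\cdot D_\n N=\partial_N(1/f)-\kappa/f=0 .
\]
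Hence $N\cdot\nabla s=as^2$ on the wall near $\partial\Sigma'$, for a smooth function $a$ that we extend off the wall. Let $d$ be smooth, with $d=0$ and $\partial_Nd=1$ on the wall. Replacing $s$ by $s-d\,a\,s^2$ preserves the values of $s$ and $\nabla s$ on $\Sigma'$ and gives $N\cdot\nabla s=0$.

The field $\nabla s/\|\nabla s\|^2$ is now tangent to the wall, and its flow carries $\Sigma'$ onto the nearby level sets. Let $U$ be the part of $\Omega$ covered by the levels $|s|<s_0$, for small $s_0$. Off $U$, put $s=-s_0$ on $E$ and $s=s_0$ elsewhere. This is a sweep for which $I$ and $W$ are smooth. The quantity $r^{-1}\nabla\cdot X$ is the weighted mean curvature of the level sets, and these leave $\Sigma'$ with speed $f$. Extending $\mathcal Lf$ to be constant along the flow, and using the divergence theorem with $X\cdot N=0$, we get
\begin{equation}\label{eq:div}
\nabla\cdot X=r\big(s\,\mathcal Lf+O(s^2)\big),\qquad I'(u)=\int_{\{s=u\}}\frac{\nabla\cdot X}{\|\nabla s\|}\,d\mathcal H^{n-1}.
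\end{equation}
In particular, $W(0)=\int_{\Sigma'}rf$, $I'(0)=0$, and $I''(0)=\int_{\Sigma'}rf\mathcal Lf$.

In case (a), $W(0)=I''(0)=\chi$, so Lemma~\ref{lem:lower}(a) gives $J(t_*+\eps)\ge\frac12\chi\Lambda^2-CL$. The sweep is continuous because $\Sigma'=\Sigma$, and $H=r|s|(1+O(s))$ by \eqref{eq:div}. So it is calibrated for small $s_0$, and \eqref{eq:upper2} gives $J(t_*+\eps)\le\frac12\chi\Lambda^2+CL$. Finally, $\Lambda^2=L^2+2L\log L+O(L)$.

In case (b), $I''(0)=\lambda\int_{\Sigma'}rf^2\le0$. Since $I$ is smooth and has a minimum at $0$, it follows that $I''(0)=I'''(0)=0$. Thus $I(u)\le A+Cu^4$, and Lemma~\ref{lem:lower}(b) applies with $q=4$.
\end{proof}

\section{Case studies: tolls, one-dimensional media and apertures}\label{sec:cases}

We give four examples. They compare the results with the toll model, show that the exponents cannot be improved, and evaluate $\chi$.

The first example is the toll of \cite[Problem~$1'$]{DSG}. Here $\mu$ and $\nu$ have bounded supports on the negative and positive half-lines, at distances $a_-$ and $a_+$ from a toll at the origin. One minimizes
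\[
\int\Big(\frac{x^2}{t}+\frac{y^2}{t_f-t}\Big)\pi(dx,dy,dt)
\]
over couplings of $\mu$, $\nu$ and a crossing-time density $\sigma\le r$, and $t_*=1/r$. The optimal value is
\[
J_{\rm toll}(t_*+\eps)=\big(r(a_-^2+a_+^2)+o(1)\big)L .
\]
Indeed, $\sigma\le r$ implies that $\int\sigma\,dt/t$ and $\int\sigma\,dt/(t_f-t)$ are both at least $r\log(t_f/\eps)$, which gives the lower bound. For the upper bound, take $\sigma=r$ on $[\eps/2,t_f-\eps/2]$ and the monotone couplings of \cite{DSG}. The first part of the cost is then $r\int_0^{t_*}x(t)^2\,dt/(t+\eps/2)$, where $x(t)$ is bounded, independent of $\eps$, and tends to $-a_-$ as $t\to0$. The second part is symmetric.

The second example spreads the bound over $\Omega=(-1,1)$. Let $\mu$ and $\nu$ be bounded densities supported in $[-1,0)$ and $(0,1]$. If $r$ attains its minimum at $0$, then $E=(-1,0)$ is a bottleneck and $t_*=1/r(0)$, just as for a toll. If the minimum is attained nowhere else, $E$ is the only bottleneck. When in addition $r$ is smooth and $r''(0)>0$, Proposition~\ref{prop:sharp}(a) holds with
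\[
\chi=\frac{r(0)^2}{r''(0)} .
\]
Unlike the toll, the leading term does not involve the distances $a_\pm$.

For $r(x)=1+|x|^q$ with $q\ge1$, a truncation of $s=x$ is a calibrated sweep with $I=W=r$ and $H=q|x|^{q-1}$. Integrating \eqref{eq:upper} in time gives
\[
J(t_*+\eps)\le CL+C\int_{-s_0}^{s_0}|u|^{1-q}\log\Big(1+\frac{C|u|^{q-1}}{\eps\psi(u)}\Big)du .
\]
If $q<2$, a constant $\psi$ makes this $O(L)$. If $q>2$, take $\ell=\eps^{1/q}$ and $\psi(u)=\ell/(2(\ell+|u|)^2)$. The integral is then at most
\[
2\ell^{2-q}\int_0^\infty y^{1-q}\log\big(1+Cy^{q-1}(1+y)^2\big)\,dy\le C\eps^{-1+2/q},
\]
which matches Lemma~\ref{lem:lower}(b). For $r\equiv1$, that lemma matches Proposition~\ref{prop:exist}. In summary:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
$r(x)$&$1+|x|^q,\ 1\le q<2$&$1+x^2$&$1+|x|^q,\ q>2$&$1$\\\hline
$J(t_*+\eps)$&$O(L)$&$\sim L^2/4$&$\asymp\eps^{-1+2/q}$&$\asymp1/\eps$
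\end{tabular}
\end{center}
The first column shows that Proposition~\ref{prop:lower} fails in $C^{1,\alpha}$ for every $\alpha<1$. The case $q=4$ attains the rate in Proposition~\ref{prop:sharp}(b), and the last column attains the rate in Proposition~\ref{prop:exist}.

In the remaining two examples $n\ge2$, the bound $r$ is constant, and the constriction is an aperture. Let $D\subset\R^{n-1}$ be a smooth bounded connected open set, with signed distance function $d_D$, negative inside. Suppose that
\begin{equation}\label{eq:aperture}
\Omega\cap\{|x_n|<1\}=\{(x',x_n):\ d_D(x')<p(x_n),\ |x_n|<1\},
\end{equation}
where the continuous profile $p$ vanishes at $0$ and is positive elsewhere. We assume that $E=\Omega\cap\{x_n<0\}$ is the only bottleneck and that $S$ avoids $\overline D\times\{0\}$.

These assumptions hold, for instance, when $\mu$ and $\nu$ are uniform on $D\times(-1,-\frac12)$ and $D\times(\frac12,1)$. To see this, integrate along vertical segments to get
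\[
|D|\,(\mu-\nu)(F)\le|\partial_{x_n}\one_F|\big(D\times(-1,1)\big)\le P(F)/r ,
\]
with equality for $F=E$. Equality forces the cut of $F$ to be horizontal and to lie in $D\times(-1,1)$. The cut is then a union of full cross-sections of $\Omega$, and the only one that fits is $D\times\{0\}$.

The third example is a rounded aperture, where $p$ and the wall are smooth and $\kappa=p''(0)>0$. Then $\mathcal L=-\Delta$, the cut is strictly stable, and Proposition~\ref{prop:sharp}(a) applies. If $D$ is a ball of radius $R$ centered at the origin, then $A=r|D|$ and
\[
f(x')=\frac{R^2-\|x'\|^2}{2(n-1)}+\frac{R}{(n-1)\kappa},\qquad
\chi=A\Big(\frac{R^2}{n^2-1}+\frac{R}{(n-1)\kappa}\Big).
\]

The fourth example is an aperture with a sharp edge. In one dimension, a corner in $r$ removed the second logarithm. A corner in the wall does not, because the cut can still bulge in its interior. Let $T(D)=\int_Df_D$ be the classical torsional rigidity, where $-\Delta f_D=1$ in $D$ and $f_D=0$ on $\partial D$.

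\begin{proposition}[Sharp-edged aperture]\label{prop:edge}
Let $r$ be constant, and let \eqref{eq:aperture} hold with $p(x_n)=\lambda|x_n|$, $\lambda>0$. If $\Omega\cap\{x_n<0\}$ is the only bottleneck and $S$ avoids $\overline D\times\{0\}$, then
\[
J(t_*+\eps)=\Big(\frac{r\,T(D)}2+o(1)\Big)\log^2(1/\eps).
\]
\end{proposition}

\begin{proof}
Use the sweep \eqref{eq:graph} with $\gamma=0$ and $0\le f\in C_c^\infty(D)$. Lemma~\ref{lem:lower}(a) applies with $W_0=r\int f$ and $Q_0=r\int\|\nabla f\|^2$. The supremum of $W_0-\frac12Q_0$ over such $f$ is $\frac12rT(D)$, which proves the lower bound.

For the upper bound, fix $\delta>0$ and extend $f=f_D+\delta$ to a smooth positive function. Let $s$ be $x_n/f(x')$, truncated at $\pm s_0$ for small $s_0$. Every point of $U$ lies within $O(|s|)$ of $\overline D\times\{0\}$, and $-\Delta f=1$ on $\overline D$. As in \eqref{eq:div}, it follows that $\nabla\cdot X=r(s+O(s^2))$. On the wall,
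\[
N=\frac{(\nabla d_D,\,-\lambda\sgn x_n)}{\sqrt{1+\lambda^2}},\qquad X=r\big(e_n+O(s)\big),
\]
so $\sgn(s)X\cdot N<0$ off the edge, and the sweep is calibrated. Also
\[
W(u)=r\int_{\{d_D<\lambda|u|f\}}f\,dx'\le r\big(T(D)+\delta|D|\big)+C|u| .
\]
By \eqref{eq:upper2}, $\limsup_{\eps\to0}J(t_*+\eps)/L^2\le\frac12r(T(D)+\delta|D|)$. Let $\delta\to0$.
\end{proof}

By the Saint-Venant inequality \cite{Tal}, balls maximize $T(D)$ among sets of given measure. Hence, among the apertures of Proposition~\ref{prop:edge} with given $r$ and given capacity $r|D|$, the round one has the largest leading-order cost.

\section{Concluding Remarks}\label{sec:conclusion}

The existence result of \cite{DSG} extends to distributed flow-rate bounds, with the capacity of a minimal cut in place of that of the toll. Under the hypotheses of Proposition~\ref{prop:lower} it cannot be extended to the critical time itself with finite cost, and the cost diverges strictly faster than for a toll. Under (S), the capacity of the cut fixes the shortest horizon, while its second variation governs the cost of approaching that horizon.

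Our asymptotics are for a fixed geometry. For a round sharp-edged aperture of radius $R$ and capacity $A$, the leading term is of order $AR^2L^2$, against $A(a_-^2+a_+^2)L$ for a toll of the same capacity. This suggests that a toll remains a good model of a small aperture until $L$ is comparable to $(a_-^2+a_+^2)/R^2$. We have not proved this, since it would require identifying the $O(L)$ term and controlling it uniformly in $R$. We have also not determined the leading constant for singular cuts, or treated bounds that vary in time.

\end{document}
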